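# Monotone volume-preserving filters in topology optimization: lower bounds on intermediate densities in the translation-invariant case

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear density filters preserve volume but blur interfaces, whereas the common nonlinear filters give crisp designs but change the volume. We ask how crisp a volume-preserving filter can be. In a continuous setting, we consider all filters that are monotone, preserve volume, and commute with translations. For periodic designs, we define the width $w$ of a filter by how strongly it damps short-range rearrangements of a uniform design. We prove that, as $w\to0$, physical designs converging to a set have a non-discreteness of at least $2w/3$ per unit perimeter, and that this constant is sharp. In this limit, no filter in the class improves on the linear disc or ball filter of the same width by more than 9.2 % in two dimensions or 13.6 % in three. For filters that treat solid and void alike, a bound of the same form follows from a perimeter bound alone. On the whole space, with no smoothing assumption, every filter in the class except a translation has non-discreteness bounded away from zero on the designs of a given positive volume in a bounded domain. Finally, a cascade of generalized *fW*-mean filters with compactly supported convolution kernels preserves volume only if it is linear.

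**Keywords** Topology optimization · Nonlinear filters · Volume preservation · Measure of non-discreteness · Order-preserving maps

## 1 Introduction

Density filtering, introduced by Bruns and Tortorelli (2001) and analyzed by Bourdin (2001), is a standard way to make material distribution problems well-posed. Away from the boundary of the design domain, the linear filter neither adds nor removes material, but it surrounds every structural member by a band of intermediate densities. Projection filters (Guest et al. 2004), morphology based filters (Sigmund 2007), and filters based on the Pythagorean means (Svanberg and Svärd 2013) were designed to shrink this band. They are built from generalized *fW*-mean filters (Wadbro and Hägg 2015), for which Hägg and Wadbro (2017) proved existence of solutions to the minimum compliance problem.

Hägg and Wadbro (2017) also discuss what should be demanded of a general filter. One of their requirements is monotonicity: raising a design variable must not lower the physical design anywhere. A further desirable property is volume preservation, without which the filter has to be re-evaluated inside the optimality criteria update. They characterize the volume-preserving linear filters by doubly stochastic matrices, and they note that *fW*-mean filters in general change the volume. This leaves a question open. *How much of the gray band can a nonlinear filter remove if it is both monotone and volume-preserving?*

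Xu et al. (2010) obtained crisp, volume-preserving filters by adjusting a projection threshold to each design. Their construction does not impose monotonicity, and adding material in one place can raise the threshold everywhere. The closest general results that we know of concern conservation laws. Monotone conservative difference schemes are at most first-order accurate (Harten et al. 1976), and maps that preserve order and integrals are $L^1$ contractions (Crandall and Tartar 1980). The latter fact is our starting point. Inequalities between transport cost and interface area for a single function (Sagiv and Steinerberger 2020; Du and Sagiv 2021) are related in spirit. We are not aware of an earlier lower bound on intermediate densities that covers general nonlinear filters.

Throughout, the filters commute with translations. Our main result, Theorem 1 in Section 2, is an asymptotic lower bound on the intermediate densities of periodic designs in terms of the filter width. Section 3 shows that the bound is sharp and that the usual linear filters nearly attain it. Section 4 weakens the smoothing assumption, first to a perimeter bound for filters that treat solid and void alike, and then to no assumption at all. Section 5 determines the volume-preserving cascades of generalized *fW*-mean filters.

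## 2 Intermediate densities produced by conservative filters

### 2.1 Conservative filters

Let $X$ be either $\mathbb R^d$ or the periodic cell $\mathbb T=\mathbb R^d/(L\mathbb Z)^d$. A *design* is an integrable function $\rho:X\to[0,1]$, and designs that agree almost everywhere are identified. A *filter* is any map $F$ from designs to designs, and $u=F\rho$ is the *physical design*. Integrals are over $X$ unless stated otherwise. We write $\|\cdot\|$ for the $L^1$ norm, $s_+=\max\{s,0\}$, and $\tau_a\rho(x)=\rho(x-a)$.

We call $F$ *conservative* if, for all designs $\rho,\sigma$ and all $a$,

- **(M)** $\rho\le\sigma$ implies $F\rho\le F\sigma$,
- **(V)** $\int F\rho=\int\rho$,
- **(T)** $F\tau_a\rho=\tau_aF\rho$.

Conditions (M) and (V) are the continuous counterparts of requirements (22) and (28) of Hägg and Wadbro (2017). We quantify intermediate densities by

$$M(u)=4\int u(1-u),\tag{1}$$

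which is the measure of non-discreteness of Sigmund (2007) before division by the volume of the domain.

*Remark 1* Convolution with a probability density is conservative, and so are many nonlinear filters. Let $k$ be an even probability density and $\Phi$ an odd function with $0\le\Phi'\le1$. Then
$$\rho\mapsto\rho+\int_{\mathbb R^d} k(y)\,\Phi(\tau_y\rho-\rho)\,dy$$
is conservative. Indeed, $r+\Phi(s-r)$ lies between $r$ and $s$ and is nondecreasing in both, and the added term integrates to zero by antisymmetry. Compositions and convex combinations of conservative filters are conservative.

We use some standard facts about the total variation $\mathrm{TV}$ (Ambrosio et al. 2000). It is lower semicontinuous in $L^1$, and the perimeter of a set is $\operatorname{Per}(E)=\mathrm{TV}(1_E)$. For a unit vector $e$, the directional variation is

$$\mathrm{TV}_e(v)=\sup_{t>0}\frac{\|v-\tau_{te}v\|}{t}=\lim_{t\downarrow0}\frac{\|v-\tau_{te}v\|}{t}.\tag{2}$$

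It is at most $\mathrm{TV}(v)$, and its average over $e$ is a fixed positive multiple of $\mathrm{TV}(v)$. If $E$ has finite perimeter, then $\mathrm{TV}_e(1_E)=\int_{\partial E}|e\cdot\nu|$, where $\partial E$ is the reduced boundary and $\nu$ its unit normal.

The following lemma is known (Crandall and Tartar 1980). We include the short proof.

**Lemma 1** *If $F$ is conservative, then*

$$\int(F\rho-F\sigma)_+\le\int(\rho-\sigma)_+.\tag{3}$$

*Consequently, $\|F\rho-F\sigma\|\le\|\rho-\sigma\|$ and $\mathrm{TV}(F\rho)\le\mathrm{TV}(\rho)$.*

*Proof* By (M), $(F\rho-F\sigma)_+\le F(\max\{\rho,\sigma\})-F\sigma$. Integrating and using (V) gives (3). Adding the same inequality with $\rho$ and $\sigma$ exchanged gives the $L^1$ estimate. By (T) and (2), it follows that $\mathrm{TV}_e(F\rho)\le\mathrm{TV}_e(\rho)$, and we average over $e$. □

### 2.2 A lower bound in terms of the filter width

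The identity is conservative, so a lower bound on $M$ must involve the scale on which the filter smooths. Let $X=\mathbb T$. For a design $\sigma$ with mean value $\theta$, define

$$D(\sigma)=\sup\Big\{\int\varphi\,(\sigma-\theta)\ \Big|\ \varphi\text{ is 1-Lipschitz}\Big\}.\tag{4}$$

This is the Kantorovich–Rubinstein distance, that is, the least cost, in volume times distance, of rearranging the uniform design $\theta$ into $\sigma$. We say that $F$ has *width* $w>0$ if

$$\|F\sigma-\theta\|\le\frac2w\,D(\sigma)\tag{5}$$

for every $\theta$ and every design $\sigma$ with mean $\theta$. Thus patterns that arise from a uniform design by moving material much less than $w$, such as fine checkerboards, are almost erased. The factor 2 is chosen so that the one-dimensional moving average over an interval of length $w$ has width $w$; see Section 3. A conservative filter on $\mathbb T$ fixes the constants, so by Lemma 1 a filter of width $w$ followed by any conservative filter again has width $w$.

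**Theorem 1** *Let $F_j$ be conservative filters on $\mathbb T$ with widths $w_j\to0$. Let $\rho_j$ be any designs such that $u_j=F_j\rho_j$ converges in $L^1$ to $1_E$, where $E$ has finite perimeter. Then, for every continuous concave $\psi:[0,1]\to\mathbb R$ with $\psi(0)=\psi(1)=0$,*

$$\liminf_{j\to\infty}\frac1{w_j}\int\psi(u_j)\ \ge\ \operatorname{Per}(E)\int_0^1\psi(s)\,ds.\tag{6}$$

*In particular, $\liminf_j M(u_j)/w_j\ge\frac23\operatorname{Per}(E)$.*

The design variables $\rho_j$ need not be binary and need not converge. We deduce the theorem from an estimate that holds at fixed width. For $0<\theta<1$, let

$$\psi_\theta(s)=\min\{(1-\theta)s,\ \theta(1-s)\}=(1-\theta)s-(s-\theta)_+,\tag{7}$$

and let $c_\theta=\int_0^1\psi_\theta=\theta(1-\theta)/2$.

**Lemma 2** *Let $F$ be a conservative filter on $\mathbb T$ with width $w$, and let $0<\theta<1$. For every physical design $u=F\rho$, there is a design $v$ such that*

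$$c_\theta\,w\,\mathrm{TV}(v)\le\int\psi_\theta(u),\qquad\|u-v\|\le\frac{2}{\min\{\theta,1-\theta\}}\int\psi_\theta(u).\tag{8}$$

*Proof* Let $\sigma$ be a design with mean $\theta$. By (V) and (5), we have $\int(F\sigma-\theta)_+=\frac12\|F\sigma-\theta\|\le D(\sigma)/w$. Together with (3), this gives

$$\int(u-\theta)_+\le\int(\rho-\sigma)_++\frac{D(\sigma)}{w}.\tag{9}$$

We optimize over $\sigma$. For any design $\sigma$ and any $(1/w)$-Lipschitz function $\varphi$, let

$$J(\sigma,\varphi)=\int(\rho-\sigma)_++\int\varphi\,(\sigma-\theta).$$

The supremum of $J$ over $\varphi$ equals the right side of (9) if $\sigma$ has mean $\theta$. Otherwise it is infinite, since $\varphi$ may be any constant.

The minimax theorem of Sion (1958) allows a minimum over a compact convex set and a supremum over a convex set to be exchanged, provided that the function is convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second. These conditions hold with the weak $L^2$ topology for $\sigma$ and the uniform topology for $\varphi$. Hence

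$$\int(u-\theta)_+\le\sup_\varphi\min_\sigma J(\sigma,\varphi).$$

Given $\varphi$, choose $\sigma=1$ where $\varphi<0$, $\sigma=\rho$ where $0\le\varphi\le1$, and $\sigma=0$ where $\varphi>1$. In these three regions, the integrand of $J$ is $\varphi(1-\theta)$, $\varphi(\rho-\theta)$, and $\rho-\varphi\theta$, respectively. In each case it is at most $\bar\varphi(\rho-\theta)$, where $\bar\varphi$ is the truncation of $\varphi$ to $[0,1]$. The $(1/w)$-Lipschitz functions with values in $[0,1]$ form a compact set in the uniform topology. Thus one of them, again denoted $\varphi$, satisfies

$$\int(u-\theta)_+\le\int\varphi\,(\rho-\theta).\tag{10}$$

By (7), (V), and (10),

$$\int\psi_\theta(u)\ge\int\big[(1-\theta)\rho-\varphi(\rho-\theta)\big]=\int\big[(1-\theta)\rho(1-\varphi)+\theta(1-\rho)\varphi\big]=:I.\tag{11}$$

The last integrand is a convex combination of $(1-\theta)(1-\varphi)$ and $\theta\varphi$, so it is at least $\psi_{1-\theta}(\varphi)$. As in the theory of phase transitions (Modica 1987), we introduce the primitive
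$$S(s)=\frac1{c_\theta}\int_0^s\psi_{1-\theta}(t)\,dt.$$
It is increasing and 2-Lipschitz, with $S(0)=0$ and $S(1)=1$. The design $z=S\circ\varphi$ satisfies

$$c_\theta\,w\,\mathrm{TV}(z)=w\int\psi_{1-\theta}(\varphi)\,|\nabla\varphi|\le\int\psi_{1-\theta}(\varphi)\le I.$$

Moreover, $z\le2\varphi$ and $1-z\le2(1-\varphi)$, so

$$\|\rho-z\|\le\int\big[\rho(1-z)+(1-\rho)z\big]\le\frac{2I}{\min\{\theta,1-\theta\}}.$$

By Lemma 1 and (11), $v=Fz$ satisfies (8). □

*Proof of Theorem 1* Fix $\theta$, and let $v_j$ be given by Lemma 2. Since $u_j\to1_E$, we have $\int\psi_\theta(u_j)\to0$, and hence $v_j\to1_E$ in $L^1$. By lower semicontinuity,

$$\liminf_j\frac1{w_j}\int\psi_\theta(u_j)\ge c_\theta\liminf_j\mathrm{TV}(v_j)\ge c_\theta\operatorname{Per}(E).\tag{12}$$

The function $\psi_\theta(s)$ is the Green's function of $-d^2/ds^2$ on $(0,1)$ with zero boundary values. Therefore $\psi=\int\psi_\theta\,d\lambda(\theta)$, where $\lambda=-\psi''$ is a nonnegative measure on $(0,1)$, and $\int_0^1\psi=\int c_\theta\,d\lambda(\theta)$. Integrating (12) with respect to $\lambda$ and applying Fatou's lemma gives (6). The last statement is the case $\psi(s)=4s(1-s)$. □

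*Remark 2* The bound concerns all physical designs, and so in particular the optimized ones. It holds regardless of the objective function, the penalization, and the optimization algorithm.

## 3 Comparison with linear filters

Let $F\sigma=k*\sigma$, where $k=1_{\mathcal N}/|\mathcal N|$ assigns equal weights to a convex body $\mathcal N\subset\mathbb R^d$. Write $\check k(x)=k(-x)$. If $|\chi|\le1$, then $\check k*\chi$ is Lipschitz with constant $\max_e\mathrm{TV}_e(k)$. Hence

$$\|F\sigma-\theta\|=\sup_{|\chi|\le1}\int(\check k*\chi)(\sigma-\theta)\le D(\sigma)\max_e\mathrm{TV}_e(k).$$

Let $A_e$ be the $(d-1)$-dimensional measure of the projection of $\mathcal N$ along $e$, with $A_e=1$ if $d=1$. Since $\mathrm{TV}_e(1_{\mathcal N})=2A_e$, the filter has width

$$w=\frac{|\mathcal N|}{\max_eA_e}.\tag{13}$$

**Proposition 1** *For every $d$ and every $\psi$ as in Theorem 1, the constant $\int_0^1\psi$ in (6) cannot be increased.*

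*Proof* Let $E=\{0<x_1<L/2\}$, and let $\mathcal N$ be a centered box with sides $s,Ks,\dots,Ks$, where $s<L/2$. By (13), $w=s\,(1+(d-1)/K^2)^{-1/2}$. The physical design $u=k*1_E$ passes linearly between 0 and 1 over a distance $s$ at each face of $E$, so
$$\int\psi(u)=s\operatorname{Per}(E)\int_0^1\psi.$$
Let $s\to0$ and then $K\to\infty$. □

In one dimension, the moving average is thus asymptotically optimal among all conservative filters of the same width, for all $\psi$ simultaneously.

Next, we consider circular and spherical neighborhoods and an arbitrary set $E$ of finite perimeter. Let $Y$ and $Y'$ be independent random points with density $k$, and let $u=k*1_E$. Then $u(1-u)$ is the expected value of $\tau_Y1_E\,(1-\tau_{Y'}1_E)$. By (2),

$$M(u)=2\,\mathbb E\,\|1_E-\tau_{Y-Y'}1_E\|\le2\int_{\partial E}\mathbb E\,|(Y-Y')\cdot\nu|.\tag{14}$$

By rotational symmetry, the last expectation is $\frac2\pi\mathbb E|Y-Y'|$ for a disc and $\frac12\mathbb E|Y-Y'|$ for a ball. For radius $r$, the classical mean distances are $128r/(45\pi)$ and $36r/35$, respectively (Santaló 1976). Table 1 compares the resulting values with the lower bound $2/3$ of Theorem 1.

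**Table 1** Equally weighted linear filters. The last column bounds the reduction of $M$ that any conservative filter of the same width can achieve, for the same limit set $E$, as $w\to0$

| Neighborhood | Width $w$ | Upper bound on $M/(w\operatorname{Per}(E))$ | Reduction at most |
|---|---|---|---|
| Interval of length $s$ | $s$ | $2/3$ | 0 |
| Disc of radius $r$ | $\pi r/2$ | $1024/(45\pi^3)\approx0.734$ | 9.2 % |
| Ball of radius $r$ | $4r/3$ | $27/35\approx0.771$ | 13.6 % |

## 4 Filters with weaker smoothing properties

### 4.1 Filters that bound the perimeter

Compactness of the physical designs does not require condition (5); a bound on their total variation is enough. One might hope that such a bound leaves room for a filter that erases fine patterns but keeps isolated interfaces sharp. The next theorem excludes this for filters that treat solid and void alike. Its constants do not depend on the dimension or on how far the filter reaches.

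**Theorem 2** *Let $F$ be a conservative filter on $\mathbb T$, and let $\ell>0$. Assume that*

$$F(1-\sigma)=1-F\sigma\quad\text{and}\quad\mathrm{TV}(F\sigma)\le|\mathbb T|/\ell\tag{15}$$

*for every design $\sigma$. Then every physical design $u$ satisfies*

$$\|u-\tau_hu\|\le8\,\big\lceil12|h|/\ell\big\rceil\,M(u)\qquad\text{for all }h\in\mathbb R^d.\tag{16}$$

The idea of the proof is that one crisp physical design yields a thin member that survives the filter. Many copies of this member then violate the perimeter bound.

*Proof* We divide all integrals and measures by $|\mathbb T|$. By the triangle inequality, it suffices to treat $0<|h|\le\ell/12$. Write $\tau=\tau_h$. By (2) and (15),

$$\|F\sigma-\tau F\sigma\|\le\tfrac1{12}\quad\text{for every design }\sigma.\tag{17}$$

Let $u=F\rho$, $P=\|u-\tau u\|$, and $g=\int\min\{u,1-u\}$. Since $g\le M(u)/2$, it is enough to prove that $P\le16g$. Assume instead that $g<P/16$.

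Define $\alpha=\min\{\rho,1-\tau\rho\}$, $\beta=F\alpha$, and $m=\int\alpha=\int\beta$. By (M), (T), and the symmetry in (15),

$$\beta\le\min\{u,1-\tau u\}.\tag{18}$$

Since $\alpha\ge(\rho-\tau\rho)_+$, inequality (3) gives $m\ge\int(u-\tau u)_+=P/2$. In particular, $g<m/8$.

Let $A=\{u>\frac12\}\cap\{\tau u\le\frac12\}$. On $A+h$ we have $\tau u>\frac12$, so $A$ and $A+h$ are disjoint. By (18),
$$\int_{\mathbb T\setminus A}\beta\le\int_{\{u\le1/2\}}u+\int_{\{\tau u>1/2\}}(1-\tau u)=g.$$
Integrating the identity $1=(u-\tau u)+(1-u)+\tau u$ over $A$ gives $|A|\le P/2+g$. Hence

$$\int_A\beta\ge\tfrac78m,\qquad|A|\le\tfrac9{16}P.\tag{19}$$

Let $N=\lceil1/(4P)\rceil$, so that $Nm\ge\frac18$ and $(N-1)|A|\le\frac9{64}$. For points $a_1,\dots,a_N\in\mathbb T$, define
$$f=F\big(\max_i\tau_{a_i}\alpha\big),\qquad A_i=A+a_i,\qquad U=\bigcup_iA_i,\qquad U'=U\setminus(U+h).$$
Then $f\ge\tau_{a_i}\beta$ for each $i$, and $\int f\le Nm$. Since $U'-h$ is disjoint from $U$, we have $\int_{U'}\tau f\le Nm-\int_Uf$. Therefore

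$$\tfrac12\|f-\tau f\|=\int(f-\tau f)_+\ge\int_{U'}f+\int_Uf-Nm.\tag{20}$$

The sets $B_i=A_i\setminus\bigcup_{j\ne i}A_j$ are disjoint subsets of $U$. Since $A_i$ does not meet $A_i+h$, the sets $B_i'=B_i\setminus\bigcup_{j\ne i}(A_j+h)$ are disjoint subsets of $U'$. Thus the two integrals on the right side of (20) sum to at least
$$Z=\sum_i\Big(\int_{B_i}\tau_{a_i}\beta+\int_{B_i'}\tau_{a_i}\beta\Big).$$

Now choose the $a_i$ independently and uniformly at random. Given $a_i$, a point of $A_i$ lies in $B_i$ with probability at least $1-\frac9{64}$, and in $B_i'$ with probability at least $1-\frac{18}{64}$. By (19),
$$\mathbb EZ\ge N\cdot\tfrac{101}{64}\cdot\tfrac78m=\tfrac{707}{512}Nm.$$
For some choice of the points, (20) therefore gives
$$\tfrac12\|f-\tau f\|\ge\tfrac{195}{512}Nm\ge\tfrac{195}{4096}>\tfrac1{24},$$
which contradicts (17). □

*Remark 3* Suppose that physical designs $u_j$ of such filters, with $\ell_j\to0$, converge in $L^1$ to $1_E$, where $E$ has finite perimeter. Take $h=te$ in (16), let $j\to\infty$, and then let $t\to0$. This gives
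$$\liminf_j\frac{M(u_j)}{\ell_j}\ge\frac1{96}\int_{\partial E}|e\cdot\nu|$$
for every unit vector $e$. We do not claim that this constant is sharp, and we do not know whether the symmetry assumption in (15) can be removed.

### 4.2 Arbitrary conservative filters

We now assume neither smoothing nor symmetry. Let $X=\mathbb R^d$, and let the design domain $\Omega$ be a bounded measurable set surrounded by void. For $0<V\le|\Omega|$, define
$$\mathcal A(\Omega,V)=\Big\{\rho\ \Big|\ 0\le\rho\le1_\Omega,\ \int\rho=V\Big\}.$$
The physical design is allowed to extend beyond $\Omega$.

**Theorem 3** *Let $F$ be a conservative filter on $\mathbb R^d$. Either $F=\tau_b$ for some $b\in\mathbb R^d$, or*

$$\inf_{\rho\in\mathcal A(\Omega,V)}M(F\rho)>0\quad\text{for all such }\Omega\text{ and }V.\tag{21}$$

*Proof* For any designs $\rho$ and $\sigma$, inequality (3) gives
$$\int(1-F\rho)(F\sigma-F\rho)\le\int(F\sigma-F\rho)_+\le\int(\sigma-\rho)_+\le\int\sigma(1-\rho).$$
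By (V), this rearranges to

$$\int\sigma\rho\le\int(F\sigma)(F\rho)+\tfrac14M(F\rho).\tag{22}$$

Assume that $\rho_j\in\mathcal A(\Omega,V)$ and that $u_j=F\rho_j$ satisfies $M(u_j)\to0$. After passing to a subsequence, $\rho_j$ and $u_j$ converge weak\* in $L^\infty(\mathbb R^d)$ to designs $\rho$ and $u$. Here $\rho\in\mathcal A(\Omega,V)$ and $\int u\le V$. Applying (22) to $\tau_a\rho_j$ and passing to the limit, we find that

$$\int\sigma\,\tau_a\rho\le\int(F\sigma)\,\tau_au\quad\text{for all }\sigma\text{ and }a.\tag{23}$$

The integrals of the two sides with respect to $a$ are $V\int\sigma$ and $\int u\int\sigma$. Hence $\int u=V$, and for each $\sigma$ equality holds in (23) for almost every $a$. Taking Fourier transforms in $a$ yields

$$\widehat\sigma\,\overline{\widehat\rho}=\widehat{F\sigma}\,\overline{\widehat u}\quad\text{for every design }\sigma.\tag{24}$$

Let $\gamma_t(x)=e^{-|x|^2/t^2}$, and define the continuous function $m=\widehat{F\gamma_1}/\widehat{\gamma_1}$. By (24), $\overline{\widehat\rho}=m\,\overline{\widehat u}$. Since $\rho$ has bounded support and positive integral, $\widehat\rho$ is real analytic and nonzero on a dense set. On that set $\widehat u$ is also nonzero. By (24) and continuity,

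$$\widehat{F\sigma}=m\,\widehat\sigma\quad\text{for every design }\sigma.\tag{25}$$

In particular, $\widehat{u_j}=m\widehat{\rho_j}$. Because $\int u_j=V=\int u$, no mass of $u_j$ escapes to infinity, and both transforms converge pointwise. Thus $\widehat u=m\widehat\rho$. It follows that $|\widehat\rho|=|m|^2|\widehat\rho|$, and so $|m|=1$ everywhere.

By (25), the Fourier transforms of the probability densities $F\gamma_t/\int\gamma_t$ converge pointwise to $m$ as $t\to0$. Lévy's continuity theorem states that such a limit, if continuous, is the Fourier transform of a probability measure. Since $|m|^2=1$, the difference of two independent samples from this measure is zero almost surely. The measure is therefore concentrated at one point $b$, and (25) gives $F=\tau_b$. □

In particular, a conservative filter that maps even one nonzero design of bounded support to a black-and-white design does no filtering at all.

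*Remark 4* None of the three conditions can be dropped from Theorem 3. Without (V), dilation by a ball is a counterexample. Without (M), one may convolve with a Gaussian and threshold at the level that restores the volume, following the idea of Xu et al. (2010). Without (T), one may divide space into cubes and replace the material in each by a concentric solid cube of the same volume.

## 5 Volume-preserving cascades of *fW*-mean filters

The nonlinear examples of Remark 1 have no counterpart among cascades of generalized *fW*-mean filters. On $\mathbb R^d$, we consider filters of the form

$$F^{(K)}\rho=g_K\big(k_K*f_K(\rho)\big),\qquad K=1,\dots,N.\tag{26}$$

Here $k_K$ is a compactly supported probability density, and $f_K:[0,1]\to\mathbb R$ and $g_K:f_K([0,1])\to[0,1]$ are smooth functions with $g_K(f_K(0))=0$ and $g_K(f_K(1))=1$. In an open or a close filter, the volume changes of two consecutive steps partly cancel. The next result shows that no choice of functions, kernels, or cascade length makes the cancellation exact for a nonlinear filter.

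**Proposition 2** *If the cascade $C=F^{(N)}\circ\dots\circ F^{(1)}$ satisfies (V), then $C\rho=k_N*\dots*k_1*\rho$ for every design $\rho$.*

*Proof* Let $h_0=f_1$, $h_N=g_N$, and $h_K=f_{K+1}\circ g_K$ for $0<K<N$. Then $C\rho=y_{N+1}$, where
$$y_0=\rho,\qquad y_{K+1}=k_{K+1}*h_K(y_K)\quad(0\le K<N),\qquad y_{N+1}=h_N(y_N).$$
Let $p_K=h_{K-1}\circ\dots\circ h_0$, with $p_0$ the identity. Applying (V) to $c1_B$, for balls $B$ with radii tending to infinity, shows that $p_{N+1}(c)=c$ on $[0,1]$.

Fix $c\in(0,1)$, and evaluate all derivatives of $h_K$ at $p_K(c)$. By the chain rule, the product of the numbers $h_K'$ is 1, so none of them vanishes. Let $A_K=p_K'(c)$.

Take $\rho=c1_B+\varepsilon v$, where $v$ is bounded and compactly supported. Choose $B$ so large that its boundary has no influence on the points that $v$ affects. Let $v_0=v$ and $v_K=k_K*v_{K-1}$. With dots denoting derivatives at $\varepsilon=0$, we have $\dot y_K=A_Kv_K$ for $K\le N$, and
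$$\int\ddot y_{K+1}=h_K'\int\ddot y_K+h_K''A_K^2\int v_K^2.$$
We divide by $A_{K+1}=h_K'A_K$ and sum over $K$. Since $\ddot y_0=0$, and $\int\ddot y_{N+1}=0$ by (V), we obtain
$$\sum_{K=0}^N\kappa_K\int v_K^2=0,\qquad\kappa_K=\frac{A_Kh_K''}{h_K'}.$$
The admissible functions $v$ are dense in $L^2$. By Plancherel's theorem,

$$\sum_{K=0}^N\kappa_K\,\big|\widehat k_1(\xi)\cdots\widehat k_K(\xi)\big|^2=0\quad\text{for all }\xi,\tag{27}$$

where the empty product is 1.

Suppose that $K$ is the first index with $\kappa_K\ne0$. The analytic function $\widehat k_1\cdots\widehat k_K$ is nonzero on a dense set. Divide (27) by its squared modulus and let $|\xi|\to\infty$ within that set. By the Riemann–Lebesgue lemma, all later terms tend to zero, so $\kappa_K=0$, a contradiction.

Since $c$ was arbitrary, each $h_K$ is affine on the interval $p_K([0,1])$. By induction, this interval contains the values of $y_K$ for every design. Affine functions commute with convolution by a probability density, so
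$$C\rho=k_N*\dots*k_1*p_{N+1}(\rho)=k_N*\dots*k_1*\rho.\qquad\square$$

## 6 Concluding summary

The gray band of the linear filter is usually attributed to its linearity. For monotone, translation-invariant filters, we have shown that volume preservation already forces it. In the periodic setting, as the width tends to zero, no such filter can produce less than $2w/3$ of non-discreteness per unit perimeter. The moving average attains this value in one dimension, and the disc and ball filters come close to it in two and three. A bound of the same form holds under a mere perimeter bound if solid and void are treated alike. On the whole space, only the translations can make the designs of a given positive volume in a bounded domain arbitrarily crisp.

A filter that is to regularize and also give black-and-white designs must therefore give up volume preservation, monotonicity, or translation invariance. Our results concern the continuous setting and do not treat boundary modifications of the filter. It remains open whether an isotropic nonlinear filter can realize the small reductions that Table 1 allows.
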